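# A LOGARITHMIC DISTORTION THRESHOLD FOR SEMIDEFINITE FORMULATIONS OF METRIC NEARNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric nearness problem asks for the metric closest to given dissimilarities on $n$ points. Its standard formulation has a cubic number of triangle inequalities. We ask how much smaller a formulation can be if it may use auxiliary variables and semidefinite constraints, and if its feasible points need only lie within a factor $t$ of a metric. For formulations whose feasible set is fixed in advance and contains all metrics, we locate a threshold. The total order of the semidefinite blocks must be $n^{3-o(1)}$ whenever $t=o(\log n/(\log\log n)^9)$, whereas Bourgain's embedding theorem gives order $O(n^2)$ for some $t=O(\log n)$. The main step is the construction, from Reed–Muller codes, of a metric space in which sums of squares of pairwise functions cannot certify the triangle inequality, even up to a nearly logarithmic factor. The same threshold holds for fixed formulations of approximate multicommodity flow feasibility. If size is measured by the number of scalar entries in the blocks, then $n^{3-o(1)}$ entries are needed to approximate the metrics for every $t=n^{o(1)}$.

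**Key words.** metric nearness, triangle inequality, metric cone, extended formulations, semidefinite programming, distortion, Reed–Muller codes

**AMS subject classifications.** 90C22, 54E35, 52B12, 68Q17, 05C12

## 1. Introduction

Measured distances often violate the triangle inequality. Brickell, Dhillon, Sra, and Tropp [5] proposed to repair them by passing to the nearest metric. The resulting problem is convex, but it has about $n^3/2$ constraints on only about $n^2/2$ unknowns. They identified this imbalance as the obstacle to general purpose software, and they designed triangle fixing algorithms to work around it.

One could hope to remove the obstacle itself. A convex set with many facets may be the projection of a much simpler set, especially when semidefinite constraints are available. Moreover, many applications do not need an exact metric. The clustering guarantee in [5, (5.2)], for instance, depends only on the multiplicative distortion between the data and a metric. This suggests the question of the present paper: *how much distortion must one accept before the triangle inequalities can be replaced by a subcubic system?*

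Logarithmic distortion is enough. Every metric is within a factor $O(\log n)$ of a nonnegative combination of cuts [4], and a single semidefinite constraint of order $O(n^2)$ admits all cuts while implying every triangle inequality. Expanders show that this factor is optimal for approximation by cuts [14]. That argument says nothing about other convex sets. We show that no fixed semidefinite system of truly subcubic order improves on the factor by more than a power of $\log\log n$.

Section 2 sets up the model, states the main theorems, and proves the upper bound. Section 3 constructs the metric space behind the lower bound, and section 4 converts it into a bound on size. Section 5 gives applications to $\ell_\infty$ metric nearness and to multicommodity flow. Section 6 discusses open problems and related work.

### 1.1. Contributions of this paper

We consider convex sets that contain all metrics on $n$ points and contain only matrices within a factor $t$ of a metric. Our main result, Theorem 2.1, is that every semidefinite description of such a set has order at least
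$$n^3\exp(-O(t\log^9 2t))/\log^3 n .$$
The least order is therefore $n^{3-o(1)}$ up to nearly logarithmic distortion, and it is $O(n^2)$ at logarithmic distortion.

The principal new ingredient is Theorem 3.1. It provides a metric space with only $\exp(O(t\log^9 2t))$ points, together with a signed distribution on its triangles. On average one side is more than $t$ times the sum of the other two, yet no square of a sum of pairwise functions has negative expectation.

The formulation of quadratic order has about $n^4$ scalar entries. Theorem 2.3 shows that a nearly cubic number of entries is unavoidable at every subpolynomial distortion.

These results concern constraint systems that are written down before the input is seen. They are not lower bounds on running time.

## 2. Problem formulation

Let $n\ge3$ and $N=\binom n2$. We identify symmetric $n\times n$ matrices having zero diagonal with vectors in $\mathbb R^N$. As in [5], $\mathcal M_N$ is the cone of *distance matrices*, those satisfying $m_{ij}\le m_{ik}+m_{kj}$ for all distinct $i,j,k$. Metric nearness minimizes $\|\mathbf X-\mathbf D\|$ over $\mathbf X\in\mathcal M_N$. Inequalities between matrices written with $\le$ are entrywise. The letters $c$ and $C$, when used as constants, denote positive absolute constants that may change from line to line.

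For $t\ge1$, a *$t$-relaxation* is a convex set $K$ such that
$$\mathcal M_N\subseteq K\subseteq\{\mathbf X:\ \mathbf M\le \mathbf X\le t\mathbf M\text{ for some }\mathbf M\in\mathcal M_N\}.$$
Minimizing over $K$ gives a matrix that is no farther from $\mathbf D$ than the nearest metric and is within a factor $t$ of some metric. Every $\mathbf X\in K$ satisfies
$$x_{i_1i_s}\le t\,(x_{i_1i_2}+\dots+x_{i_{s-1}i_s})\qquad\text{for distinct } i_1,\dots,i_s. \tag{2.1}$$

A *formulation* of a convex set $K$ is a description
$$K=\{\mathbf X:\ \text{there is } y \text{ with } (\mathbf X,y)\in\mathcal L \text{ and } G_\beta(\mathbf X,y)\succeq0,\ \beta=1,\dots,p\},$$
where $\mathcal L$ is an affine subspace and $G_\beta$ is an affine map into the symmetric $r_\beta\times r_\beta$ matrices. Its *order* is $\sum r_\beta$, and its *dimension* is $\sum r_\beta(r_\beta+1)/2$. Auxiliary variables and equations are free of charge, and coefficients are arbitrary real numbers. For a linear program, both measures count the inequalities.

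**Theorem 2.1 (main theorem).** *Every formulation of a $t$-relaxation has order at least*
$$\frac{n^3}{\log^3 n}\,\exp\!\big(-Ct\log^9 2t\big).$$
*In particular, the order is at least $n^{3-o(1)}$ if $t=o(\log n/(\log\log n)^9)$.*

**Proposition 2.2 (upper bound).** *For some $t=O(\log n)$, there is a $t$-relaxation with a formulation of order $3N+1$.*

**Theorem 2.3 (dimension).** *Every formulation of a $t$-relaxation has dimension at least $c\,n^3/(t^C\log^4n)$.*

### 2.1. The upper bound

Proposition 2.2 combines two known facts.

*Proof of Proposition 2.2.* Introduce a variable $y_S$ for each $S\subseteq[n]$ of size $0$, $2$, or $4$. Let $G(y)$ be the matrix indexed by the empty set and the pairs, with entries $y_{I\triangle J}$. Let $K_0$ be the cone of matrices $x_{ij}=(y_\emptyset-y_{ij})/2$ for which $G(y)\succeq0$.

Regard $y$ as a linear functional on polynomials in variables $z_i$ with $z_i^2=1$. The polynomial $P=1-z_iz_k-z_kz_j+z_iz_j$ satisfies $P^2=4P$. Hence
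$$2(x_{ik}+x_{kj}-x_{ij})=y(P)=y(P^2)/4\ge0,$$
and $K_0\subseteq\mathcal M_N$. Taking $y_S=\prod_{i\in S}z_i$ with $z\in\{\pm1\}^n$ shows that $K_0$ contains every cut metric.

Bourgain's theorem [4, 14] provides $t=O(\log n)$ such that each $\mathbf M\in\mathcal M_N$ satisfies $\mathbf X'\le\mathbf M\le t\mathbf X'$ for some nonnegative combination $\mathbf X'$ of cut metrics. Thus
$$\{\mathbf X:\ \mathbf X'\le\mathbf X\le t\mathbf X'\text{ for some }\mathbf X'\in K_0\}$$
is a $t$-relaxation of order $(N+1)+2N$. ∎

### 2.2. Factorizations

We use formulations only through the following standard fact [20, 7, 9].

**Lemma 2.4 (factorization).** *Suppose that $K\neq\emptyset$ has a formulation with block orders $r_1,\dots,r_p$. Let the affine functions $\varphi_\tau$ be nonnegative on $K$, and let $\mathbf X_h\in K$. Then*
$$\varphi_\tau(\mathbf X_h)=\sum_{\beta=0}^p\operatorname{Tr}(A^\beta_\tau B^\beta_h),$$
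*where $A^\beta_\tau$ and $B^\beta_h$ are positive semidefinite of order at most $r_\beta$, and $r_0=1$.*

*Proof.* Restrict to the affine hull of the feasible pairs $(\mathbf X,y)$, and compress each $G_\beta$ to its range at a relative interior point. The system is then strictly feasible. By semidefinite duality,
$$\varphi_\tau=c_\tau+\sum_{\beta\ge1}\operatorname{Tr}(A^\beta_\tau G_\beta)$$
on this affine hull, with $c_\tau\ge0$ and $A_\tau^\beta\succeq0$. Evaluate at a feasible pair over $\mathbf X_h$, and treat $c_\tau$ as block $0$. ∎

## 3. Pseudo-triangles

Call a real function on $\Omega^3$ *pairwise* if it has the form
$$g(a,b,c)=f_1(a,b)+f_2(b,c)+f_3(a,c).$$
For a signed measure $\nu$, we write $\nu(F)$ for the integral of $F$.

**Theorem 3.1 (pseudo-triangles).** *For every $0<\eta\le1/2$ there are a metric space $(\Omega,d)$ of diameter at most $1$, with $\log|\Omega|\le C\eta^{-1}\log^9(1/\eta)$, and a signed measure $\nu$ on $\Omega^3$ such that*

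1. *$\nu(1)=1$, and the total variation of $\nu$ is at most $|\Omega|$;*
2. *$\nu(g^2)\ge0$ for every pairwise $g$;*
3. *$\nu(d(a,b))\le\eta$, $\ \nu(d(b,c))\le\eta$, and $\nu(d(a,c))\ge1-\eta$.*

The space $\Omega$ will be a vector space. We begin with a true distribution on small triangles and enlarge the side $c-a$ along a flag of subspaces, one vector at a time. Each step adds a signed combination of six true distributions. The square of a pairwise function could expose a step if two sides of a triangle shared information, such as the newest coordinate. We prevent this by hiding that coordinate in a random subspace of small dimension.

### 3.1. The construction

Let $m$ be a sufficiently large integer. Put
$$T=(m+1)^m,\qquad J=\binom{2m}{m},\qquad \rho=2m/q,$$
where $q$ is a prime with $T^7\le q\le2T^7$. Let $E=\mathbb F_q^{m+1}$. The space $\Omega$ is the dual of the space of homogeneous polynomials of degree $m$ on $E$, so $|\Omega|=q^J$. For $p\in E$, let $[p]\in\Omega$ be evaluation at $p$.

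The characters of $\Omega$ are $\chi_P(a)=\exp(2\pi\mathrm i\,a(P)/q)$, one for each polynomial $P$. Every character of a subspace is the restriction of some $\chi_P$. We repeatedly use the Schwartz–Zippel bound: a nonzero polynomial of degree at most $m$ vanishes at a uniform point of $S^k$ with probability at most $m/|S|$.

List the points of the grid $\{1\}\times\{0,\dots,m\}^m\subset E$ in lexicographic order as $p_0,\dots,p_{T-1}$. Let $\Gamma:E\to E$ be a uniformly random linear map, and define the flag
$$V_i=\operatorname{span}\{[\Gamma p_l]:\ l<i\},\qquad 0\le i\le T.$$
A homogeneous polynomial of degree $m$ that vanishes on the grid is zero. Hence $V_T=\Omega$ when $\Gamma$ is invertible, which fails with probability at most $1/(q-1)$.

Fix a step $z\in\{0,\dots,T-1\}$ and write $p_z=(1,z_1,\dots,z_m)$. Choose $x_1,\dots,x_m$ independently and uniformly from $\mathbb F_q\setminus\{0,\dots,m\}$, and set
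$$w_j=(1,z_1,\dots,z_j,x_{j+1},\dots,x_m),\qquad 0\le j\le m.$$
These vectors form a basis of $E$, because $x_j\ne z_j$. Let $A_j$ be the matrix with three columns whose first column is $\Gamma w_j$ and whose other two columns are fresh uniform vectors of $E$. Write $\omega=(\Gamma,x,A_0,\dots,A_m)$, and define
$$L=\operatorname{span}\{[p]:\ p\in\operatorname{col}A_{j-1}+\operatorname{col}A_j\text{ for some }1\le j\le m\},$$
$$U=V_z+L=V_{z+1}+L .$$
The last equality holds because $[\Gamma p_z]=[\Gamma w_m]\in L$.

Next define a random element $y$ of $L$ by
$$y=\sum_{j=1}^m s_j[y_j],\qquad y_j=A_{j-1}u_j+A_j(u'_j,1,\kappa_j)^{\mathsf T}.$$
Here the *coefficients* $u_j\in\mathbb F_q^3$ and $u_j',\kappa_j\in\mathbb F_q$, as well as the scalars $s_j\in\mathbb F_q$, are independent and uniform.

Finally, fix $i\in\{z,z+1\}$. Given $\omega$, choose the following independently of one another and of $y$:
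$$X\text{ uniform on }U,\qquad Y\text{ uniform on }L,\qquad v\text{ uniform on }V_i.$$
Put $Z=v+y$.

**Lemma 3.2 (marginal laws).**

1. *For each $x$, the matrices $A_0,\dots,A_m$ are independent and uniform. Hence the law of $(L,Y)$ does not depend on $z$.*
2. *Given $\Gamma$, $x$, and the coefficients, the points $y_1,\dots,y_m$ are independent and uniform in $E$. Hence $y$ is independent of $(\Gamma,x)$, and the law of $Z$ depends only on $i$.*
3. *Given $\omega$, the vector $Z-Y$ is uniform on $U$. Given $(\omega,Z)$, the vector $Z-X$ is uniform on $U$.*

*Proof.* Part 1 holds because $w_0,\dots,w_m$ is a basis. For part 2, the point $y_j$ contains the second column of $A_j$ with coefficient one, and $y_1,\dots,y_{j-1}$ do not involve that column. For part 3, note that $v-Y$ is uniform on $V_i+L=U$, and that $y,Z\in U$. ∎

We write $Z_i$ for a random vector with the law in part 2.

### 3.2. Three correlation estimates

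In the rest of this section, $\|\cdot\|$ is the $L^2$ norm of a random variable.

**Lemma 3.3 (correlations).** *For all $\phi,\psi:\Omega\to\mathbb R$ and for $S\in\{X,Y\}$,*
$$|\mathbb E\,\phi(Y)\psi(Z)-\mathbb E\phi(Y)\,\mathbb E\psi(Z)|\le2\sqrt\rho\,\|\phi(Y)\|\,\|\psi(Z)\|,\tag{3.1}$$
$$|\mathbb E\,\phi(Z-Y)\psi(Z)-\mathbb E\,\phi(X)\psi(Z)|\le\sqrt\rho\,\|\phi(X)\|\,\|\psi(Z)\|,\tag{3.2}$$
$$\big|\mathbb E\,\phi(S)\psi(Z-S)-\mathbb E\big[\mathbb E(\phi(S)\mid\omega)\,\mathbb E(\psi(X)\mid\omega)\big]\big|\le\rho\,\|\phi(S)\|\,\|\psi(X)\|.\tag{3.3}$$

*Proof of* (3.1). Put
$$\Phi=\mathbb E(\phi(Y)\mid\omega),\qquad \Psi=\mathbb E(\psi(Z)\mid\omega),$$
and let $\Phi_0,\Psi_0$ be their conditional expectations given $(\Gamma,x)$. Since $Y$ and $Z$ are independent given $\omega$, the covariance in question equals
$$\mathbb E\,\Phi(\Psi-\Psi_0)+\operatorname{Cov}(\Phi_0,\Psi_0).$$
It suffices to prove that
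$$\|\Psi-\Psi_0\|^2\le\rho\|\psi(Z)\|^2\qquad\text{and}\qquad \operatorname{Var}\Phi_0\le\rho\|\phi(Y)\|^2 .$$

For the first bound, fix $(\Gamma,x)$ and let
$$\bar\psi(y_1,\dots,y_m)=\mathbb E_{v,s}\,\psi\Big(v+\sum_j s_j[y_j]\Big)-\Psi_0 .$$
This function has mean zero on $E^m$, by Lemma 3.2. Generate $(\tilde y_j)$ from the same matrices $A_j$ with fresh coefficients. Then
$$\mathbb E(\Psi-\Psi_0)^2=\mathbb E\,\bar\psi(y_1,\dots,y_m)\,\bar\psi(\tilde y_1,\dots,\tilde y_m).$$
Condition on both sets of coefficients. If $\kappa_j\ne\tilde\kappa_j$ for all $j$, then the last two columns of $A_j$ make $(y_j,\tilde y_j)$ uniform on $E^2$ given the earlier pairs, and the expectation is zero. The remaining case has probability at most $m/q$. There each of the two tuples is still uniform, so the expectation is at most $\mathbb E\bar\psi^2$. Averaging over $(\Gamma,x)$ gives the first bound.

For the second, view $\Phi$ as a function of the uniform matrices $A_0,\dots,A_m$. It depends only on their column spaces. Hence its Fourier coefficients $\hat\Phi(\Xi_0,\dots,\Xi_m)$ are invariant under $\Xi_j\mapsto\Xi_jG_j$ for $G_j\in GL_3(\mathbb F_q)$. The function $\Phi_0$ is obtained by averaging over the last two columns of every $A_j$. This keeps only the frequencies whose last two columns vanish in every $\Xi_j$. If $\Xi_j\neq0$ and $G_j$ is uniform, the last column of $\Xi_jG_j$ vanishes with probability at most $1/q$. So at most a $1/q$ fraction of each nonzero orbit is kept, and $\operatorname{Var}\Phi_0\le q^{-1}\operatorname{Var}\Phi$.

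*Proof of* (3.2). Let $W$ be the span of the vectors
$$[\Gamma(1,z_1,\dots,z_{j-1},e,x_{j+1},\dots,x_m)],\qquad 1\le j\le m,\quad 0\le e<z_j, \tag{3.4}$$
together with $[\Gamma p_z]$ if $i=z+1$. This subspace depends only on $(\Gamma,x)$.

The point to which $\Gamma$ is applied in (3.4) lies on the line through $w_{j-1}$ and $w_j$, so the vector (3.4) belongs to $L$. By interpolation, it is also a linear combination of the $[\Gamma p_l]$ whose grid point begins with $(1,z_1,\dots,z_{j-1},e)$. All of these have $l<z$. Thus $W\subseteq V_i\cap L$.

Fix $\Gamma$ and a character $\chi_P$ that is nontrivial on $V_i$. We claim that
$$\Pr\nolimits_x[\chi_P\text{ is trivial on }W]\le\rho. \tag{3.5}$$
Indeed, $P(\Gamma p_l)\ne0$ for some $l<i$. If $l=z$, the probability is zero. Otherwise $p_l$ begins with $(1,z_1,\dots,z_{j-1},e)$ for some $j$ and some $e<z_j$. The value of $P$ on the corresponding vector (3.4) is then a nonzero polynomial in $x$. It vanishes with probability at most $m/(q-m-1)\le\rho$.

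Now condition on $(\omega,y)$, and define two functions on $V_i$:
$$\phi_L(v)=\mathbb E_Y\,\phi(v+Y),\qquad \psi_y(v)=\psi(v+y).$$
Since $y\in L$, the conditional expectation of $\phi(Z-Y)\psi(Z)$ is $\mathbb E_v\,\phi_L(v)\psi_y(v)$. Expand this inner product in characters of $V_i$. The trivial character contributes the conditional expectation of $\phi(X)\psi(Z)$. The function $\phi_L$ is invariant under $W$, and $\mathbb E_v\phi_L^2\le\mathbb E(\phi(X)^2\mid\omega)$. By Cauchy–Schwarz, the left side of (3.2) is therefore at most
$$\|\phi(X)\|\,\Big(\mathbb E\sum_{\chi\ne1}|\hat\psi_y(\chi)|^2\,\mathbf 1[\chi\text{ is trivial on }W]\Big)^{1/2}.$$
The numbers $\hat\psi_y(\chi)$ depend only on $(\Gamma,y)$, which is independent of $x$. Now (3.5) and Parseval's identity give (3.2).

*Proof of* (3.3). Fix $\omega$, and let $\chi_P$ be nontrivial on $U$. If it is nontrivial on $V_i$, then $\mathbb E\chi_P(Z)=0$. Otherwise it is nontrivial on $L$, so for some $j$ the homogeneous polynomial $(u,u')\mapsto P(A_{j-1}u+A_ju')$ is nonzero. It stays nonzero when one variable is set to $1$. Averaging first over the scalars $s_1,\dots,s_m$, we get
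$$0\le\mathbb E\chi_P(Z)=\Pr[P(y_1)=\dots=P(y_m)=0]\le m/q.$$

Consider the function
$$u\mapsto\mathbb E_Z\,\psi(Z-u)-\mathbb E_X\,\psi(X),\qquad u\in U.$$
Its Fourier expansion shows that it is invariant under $V_i$ and that its $L^2(U)$ norm is at most $\rho$ times that of $\psi$. Both $X$ and $Y$ are uniform modulo $V_i$. Two applications of Cauchy–Schwarz, first given $\omega$ and then over $\omega$, prove (3.3). ∎

### 3.3. The signed measure

Let $a$ be uniform on $\Omega$ and independent of everything else. For $0\le z<T$ and $i\in\{z,z+1\}$, define a signed measure on $\Omega^3$ by
$$\sigma_{z,i}(F)=\mathbb E\big[F(a,a+Y,a+Z)+F(a,a+Z-Y,a+Z)-F(a,a+X,a+Z)\big].\tag{3.6}$$
Set
$$\nu_0=\sigma_{0,0}+\sum_{z=0}^{T-1}(\sigma_{z,z+1}-\sigma_{z,z}).$$

By Lemma 3.2, the marginals of $\sigma_{z,i}$ on the sides $ab$ and $bc$ both equal the law of $(a,a+Y)$, because the terms with a difference uniform on $U$ cancel. Its marginal on $ac$ is the law of $(a,a+Z_i)$. Thus $\nu_0$ has mass one, and its three sides have differences distributed as $Y$, $Y$, and $Z_T$.

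**Lemma 3.4 (approximate positivity).** *There is a probability measure $\mu$ on $\Omega^3$ such that $\nu_0(g^2)\ge-\mu(g^2)/T$ for every pairwise $g$.*

*Proof.* **Step 1: a bounded decomposition of $g$.** Let $\pi$ be the average of the $2T+2$ laws of $(a,a+S)$, where $S$ is $Y$, one of the $T$ vectors $X$, or one of $Z_0,\dots,Z_T$. Both marginals of $\pi$ are uniform.

Let $E_a,E_b,E_c$ denote uniform averaging over one coordinate. A pairwise $g$ satisfies $(I-E_a)(I-E_b)(I-E_c)g=0$, so we may take
$$f_1=E_cg,\qquad f_2=E_a(I-E_b)(I-E_c)g,\qquad f_3=E_b(I-E_c)g .$$
Each $f_k$ is the average of $g$ over the missing coordinate, plus at most three signed averages of $g$ that depend on at most one coordinate. Let $\pi_k$ put $\pi$ on the side of $f_k$ and an independent uniform point at the third vertex. Let $\pi_0$ be uniform on $\Omega^3$. Jensen's inequality gives
$$\pi(f_k^2)\le4\pi_k(g^2)+12\pi_0(g^2).$$
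With $\mu=\frac1{12}(\pi_1+\pi_2+\pi_3)+\frac34\pi_0$, it follows that
$$\Lambda:=(2T+2)\sum_{k=1}^3\pi(f_k^2)\le48(2T+2)\,\mu(g^2).\tag{3.7}$$
Every product of two norms that occurs below is at most $\Lambda$.

**Step 2: telescoping.** With $a,b,c$ uniform, define
$$H=\mathbb E f_1(a,a+Y)^2+\mathbb E f_2(b,b+Y)^2,$$
$$\begin{aligned}H_i={}&\mathbb E f_3(a,a+Z_i)^2+2\,\mathbb E_a\big[\mathbb E f_1(a,a+Y)\cdot\mathbb E f_3(a,a+Z_i)\big]\\&+2\,\mathbb E_c\big[\mathbb E f_2(c-Y,c)\cdot\mathbb E f_3(c-Z_i,c)\big].\end{aligned}$$
The inner expectations are over all randomness except the displayed vertex. For a subspace $S$, let $f_1^S(b)$ and $f_2^S(b)$ be the averages of $f_1(b-u,b)$ and $f_2(b,b+u)$ over $u\in S$. At step $z$, define
$$K_z=2\,\mathbb E_{b,\omega}\big[f_1^Lf_2^U+f_1^Uf_2^L-f_1^Uf_2^U\big].$$
We claim that
$$|\sigma_{z,i}(g^2)-H-H_i-K_z|\le18\sqrt\rho\,\Lambda.\tag{3.8}$$

The terms $f_k^2$ are given exactly by the marginals computed above. For each cross term, condition on the common vertex of its two sides. In each triangle of (3.6), that vertex is uniform and independent of $(\omega,X,Y,Z)$.

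- For $f_1f_3$, apply (3.1) to the first triangle. The second and third cancel up to the error in (3.2).
- For $f_2f_3$, apply (3.1) to the second triangle. In the third, $Z-X$ may be replaced by $X$, by Lemma 3.2. The first and third then cancel up to the error in (3.2).
- For $f_1f_2$, apply (3.3) to each triangle. This produces the three terms of $K_z$.

After averaging over the vertex with Cauchy–Schwarz, the total error is at most $2(3\sqrt\rho+3\sqrt\rho+3\rho)\Lambda$. This proves (3.8).

The quantity $H_i$ does not depend on $z$, and $K_z$ does not depend on $i$. Summing (3.8) over the $2T+1$ terms of $\nu_0$ gives
$$\nu_0(g^2)\ge H+H_T+K_0-18(2T+1)\sqrt\rho\,\Lambda.\tag{3.9}$$
At step $0$ we have $U=L$, so $K_0=2\,\mathbb E f_1^Lf_2^L$.

**Step 3: the remaining form is nearly nonnegative.** Regard $f_1$ as a random variable on the space where $b=a+Y$. Likewise, regard $f_2$ as one on the space where $c=b+Y$, and $f_3$ as one on the space where $c=a+Z_T$. Attach to the three vertices the data $a$, $(b,L)$, and $c$. The data at a vertex have the same law on both incident sides.

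Let $\bar f_k$ be the mean of $f_k$. For an endpoint $e$ of its side, let $f_{k,e}$ be the conditional expectation of $f_k-\bar f_k$ given the data at $e$. If $k(e)$ and $l(e)$ are the two sides at $e$, then
$$H+H_T+K_0=\sum_k\|f_k\|^2+2\sum_e\big(\bar f_{k(e)}\bar f_{l(e)}+\langle f_{k(e),e},f_{l(e),e}\rangle\big).\tag{3.10}$$

On each side, centered functions of the data at the two ends have correlation at most $\sqrt\rho$. To see this for $ab$, let $\phi$ have mean zero. Then
$$\|\mathbb E(\phi(a)\mid b,L)\|^2=\sum_{P\ne0}|\hat\phi(P)|^2\Pr[\chi_P\text{ is trivial on }L]\le\rho\|\phi\|^2,$$
because $L$ contains the evaluation at a uniform point of $E$. The side $bc$ is symmetric. For $ac$, it suffices that $|\mathbb E\chi_P(Z_T)|\le\Pr[P(y_1)=0]\le\rho$ for $P\neq0$.

Let $e,e'$ be the ends of side $k$, and put $S_k=\|f_{k,e}\|^2+\|f_{k,e'}\|^2$. Then
$$S_k=\langle f_k-\bar f_k,\,f_{k,e}+f_{k,e'}\rangle\le\big(\operatorname{Var}f_k\cdot(1+\sqrt\rho)S_k\big)^{1/2}.$$
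Hence $S_k\le(1+\sqrt\rho)\operatorname{Var}f_k$, and so $\|f_k\|^2\ge\bar f_k^2+S_k-\sqrt\rho\,\|f_k\|^2$. Substituting in (3.10) and completing squares,
$$H+H_T+K_0\ge\Big(\sum_k\bar f_k\Big)^2+\sum_e\|f_{k(e),e}+f_{l(e),e}\|^2-\sqrt\rho\,\Lambda\ge-\sqrt\rho\,\Lambda .$$

Together with (3.7) and (3.9), this yields $\nu_0(g^2)\ge-CT^2\sqrt\rho\,\mu(g^2)$. Since $\rho\le2mT^{-7}$, the coefficient is at most $1/T$ for large $m$. ∎

*Proof of Theorem 3.1.* Put
$$\nu=\frac{\nu_0+\mu/T}{1+1/T}.$$
It has mass one and total variation at most $6T+4\le|\Omega|$. By Lemma 3.4, it is nonnegative on squares of pairwise functions.

Let $\operatorname{rank}(a)$ be the least number of terms in an expression $a=\sum s_j[p^{(j)}]$ with $s_j\in\mathbb F_q$ and $p^{(j)}\in E$. Define the metric
$$d(a,b)=\min\{1,\operatorname{rank}(a-b)/R\},\qquad R=J/(2m+4).$$

The evaluations on a subspace of $E$ of dimension at most six span a space of dimension at most $\binom{m+5}5\le(m+1)^5$. Since $L$ has a basis of evaluations, $\operatorname{rank}Y\le\dim L\le m(m+1)^5$. Using $T\ge J$, we obtain
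$$\nu(d(a,b)),\ \nu(d(b,c))\le\frac{m(m+1)^5}{R}+\frac1T\le\frac{3(m+1)^7}{J}.$$

At most $q^{(m+2)R}=|\Omega|^{1/2}$ elements have rank below $R$. Moreover, $Z_T$ is uniform on $\Omega$ when $\Gamma$ is invertible. Therefore
$$\nu(d(a,c))\ge\frac{1-1/(q-1)-q^{-J/2}}{1+1/T}\ge1-\frac3J.$$

Take the least sufficiently large $m$ with $3(m+1)^7\le\eta J$. Then $m=O(\log(1/\eta))$ and $J=O(m^7/\eta)$. Hence $\log|\Omega|=J\log q=O(\eta^{-1}m^8\log m)$. ∎

## 4. From signed measures to size bounds

We label the $n$ points independently by elements of $\Omega$ and test a formulation on the resulting distance matrices. The method is that of Lee, Raghavendra, and Steurer [13]. We give a direct version because we need the exponent three.

Let $3\le s\le n$, and let $\mathcal T$ be the set of ordered $s$-tuples of distinct indices from $[n]$. We also treat a tuple as a set. A labeling $h$ is uniform in $\Omega^n$, and $h_\tau\in\Omega^s$ is its restriction to $\tau\in\mathcal T$.

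### 4.1. A spectral estimate

Let $A_\tau\succeq0$, $\tau\in\mathcal T$, be matrices of order $r$ with $\sum_\tau A_\tau=I$. Fix integers $k,\ell\ge1$ and $0<\varepsilon\le1$, and put
$$\delta=\frac{\varepsilon^2}{16(s\ell)^k},\qquad A(Q)=\sum_{\tau\supseteq Q}A_\tau .$$
A set $Q\subseteq[n]$ with $1\le|Q|\le k$ is *light* if $A(Q)\preceq\delta I$, and *heavy* otherwise. Since $\sum_{|Q|=j}\operatorname{Tr}A(Q)=\binom sj r$,
$$\text{at most }\tbinom sj\,r/\delta\text{ sets of size } j\text{ are heavy.}\tag{4.1}$$
Let $\mathcal V_\tau$ be the span of the functions of $h_S$, over all $S\subseteq\tau$ that contain no light set.

**Lemma 4.1.** *Let $\theta:\Omega^s\to[-1,1]$ and $\mathcal G\subseteq\mathcal T$. Suppose that $\mathbb E\,\theta(h_\tau)g^2\ge0$ for all $\tau\in\mathcal G$ and $g\in\mathcal V_\tau$. Then $\Theta(h)=\sum_{\tau\in\mathcal G}\theta(h_\tau)A_\tau$ satisfies*
$$\Pr[\lambda_{\min}(\Theta)<-\varepsilon]\le r\,e^{-\varepsilon\ell/2}.$$

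*Proof.* Note that $I-\Theta\succeq0$. Put $R=(I-\Theta)^\ell$, and let $R=\sum_SR_S$ be its orthogonal (Efron–Stein) decomposition [16, section 8.3]. Thus $R_S$ depends only on $h_S$ and has mean zero in each of these coordinates. Only sets with $|S|\le s\ell$ occur. In this proof, $\|\cdot\|^2$ denotes the expected squared Frobenius norm.

For $\tau\in\mathcal G$, split $F_\tau=A_\tau^{1/2}R$ orthogonally as $F_\tau^-+F_\tau^+$, where $F^+_\tau$ collects the sets $S$ for which $S\cap\tau$ contains a light set. Once the labels outside $\tau$ are fixed, every entry of $F_\tau^-$ lies in $\mathcal V_\tau$. So $\mathbb E\,\theta(h_\tau)\|F_\tau^-\|_F^2\ge0$, and
$$\mathbb E\,\theta(h_\tau)\|F_\tau\|_F^2\ge\mathbb E\,\theta(h_\tau)\langle F_\tau^+,F_\tau+F_\tau^-\rangle\ge-2\|F_\tau^+\|\,\|F_\tau\|.$$

We have $\sum_\tau\|F_\tau\|^2\le\|R\|^2$. A set of size at most $s\ell$ has at most $(s\ell)^k$ light subsets, so
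$$\sum_\tau\|F_\tau^+\|^2\le\sum_S\ \sum_{\text{light }Q\subseteq S}\mathbb E\operatorname{Tr}\big(R_S^{\mathsf T}A(Q)R_S\big)\le\delta(s\ell)^k\|R\|^2=\frac{\varepsilon^2}{16}\|R\|^2 .$$
Summing over $\tau$ with Cauchy–Schwarz gives $\mathbb E\operatorname{Tr}(R\Theta R)\ge-(\varepsilon/2)\|R\|^2$.

Let $\xi\ge0$ be a uniformly chosen eigenvalue of $I-\Theta(h)$. The last inequality says that
$$\mathbb E\xi^{2\ell+1}\le(1+\varepsilon/2)\,\mathbb E\xi^{2\ell}.$$
Since $(\mathbb E\xi^{2\ell})^{1+1/(2\ell)}\le\mathbb E\xi^{2\ell+1}$, we get $\mathbb E\xi^{2\ell}\le(1+\varepsilon/2)^{2\ell}$. By Markov's inequality, the probability in question is at most
$$r\Big(\frac{1+\varepsilon/2}{1+\varepsilon}\Big)^{2\ell}\le r\,e^{-\varepsilon\ell/2}.\qquad∎$$

### 4.2. Counting heavy sets

**Proposition 4.2.** *Let $f:\Omega^s\to[0,1]$ and $\theta:\Omega^s\to[-1,1]$ satisfy $\mathbb E\,\theta f\le-\gamma<0$ under the uniform measure. Suppose that*
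$$f(h_\tau)=\sum_\beta\operatorname{Tr}(A^\beta_\tau B^\beta_h)\qquad\text{for all }\tau\in\mathcal T,\ h\in\Omega^n,$$
*with positive semidefinite factors of orders $r_\beta$.*

1. *If $s=3$ and $\mathbb E\,\theta g^2\ge0$ for all pairwise $g$, then*
$$\sum r_\beta\ge c\,\gamma^6n^3/\log^3(n/\gamma).$$
2. *If $\mathbb E\,\theta g^2\ge0$ whenever $g$ is a sum of functions of one coordinate each, and also whenever $g$ depends on only two coordinates, then*
$$\sum r_\beta^2\ge c\,\gamma^9s^{-10}n^3/\log^4(n/\gamma).$$

*Proof.* We may assume that $\sum r_\beta\le n^3$. Restrict each block to the range of $\sum_\tau A_\tau^\beta$ and change basis so that this sum is $I$. Then
$$\sum_\beta\operatorname{Tr}B_h^\beta=\sum_\tau f(h_\tau)\le|\mathcal T|.$$
Set $\varepsilon=\gamma/4$ and $\ell=\lceil(2/\varepsilon)\log(n^3/\varepsilon)\rceil$. Take $k=3$ in case 1 and $k=2$ in case 2.

For each block we define a set $\mathcal S_\beta$ of exceptional tuples.

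- In case 1, $\tau$ is exceptional if it is heavy. For any other tuple, $\mathcal V_\tau$ consists of pairwise functions.
- In case 2, $\tau$ is exceptional if it contains a heavy pair and a heavy singleton outside that pair. If $\tau$ contains no heavy pair, then $\mathcal V_\tau$ consists of sums of functions of one coordinate. If it contains a heavy pair but is not exceptional, then $\mathcal V_\tau$ consists of functions of that pair.

Thus Lemma 4.1 applies to each block with $\mathcal G=\mathcal T\setminus\mathcal S_\beta$. With probability at least $1-\varepsilon$, all the resulting matrices satisfy $\Theta_\beta\succeq-\varepsilon I$. Each $\operatorname{Tr}(A_\tau^\beta B_h^\beta)$ lies in $[0,1]$, so on this event
$$\sum_\tau\theta(h_\tau)f(h_\tau)\ge\sum_\beta\big(\operatorname{Tr}(\Theta_\beta B_h^\beta)-|\mathcal S_\beta|\big)\ge-\varepsilon|\mathcal T|-\sum_\beta|\mathcal S_\beta|.$$
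Off this event, the left side is at least $-|\mathcal T|$. Its expectation is at most $-\gamma|\mathcal T|$. Hence
$$\sum_\beta|\mathcal S_\beta|\ge\gamma|\mathcal T|/2.\tag{4.2}$$

In case 1, (4.1) gives $|\mathcal S_\beta|\le6r_\beta/\delta$, and $\delta\ge c\gamma^5/\log^3(n/\gamma)$.

In case 2, three given indices lie in at most an $(s/n)^3$ fraction of the tuples. So (4.1) gives
$$|\mathcal S_\beta|/|\mathcal T|\le s^6r_\beta^2/(\delta^2n^3),\qquad\text{where }\ \delta\ge c\gamma^4s^{-2}/\log^2(n/\gamma).$$
Substitution in (4.2) proves both claims. ∎

### 4.3. Proofs of the lower bounds

A $t$-relaxation is not an affine space, so each of its formulations has at least one block. The extra block in Lemma 2.4 therefore costs only a constant factor.

*Proof of Theorem 2.1.* Apply Theorem 3.1 with $\eta=1/(8t)$, and let
$$f(a,b,c)=\frac{t\,d(a,b)+t\,d(b,c)-d(a,c)}{2t}.$$
Then $0\le f\le1$ and $\nu(f)\le-1/(4t)$.

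For each labeling $h$, the matrix $\mathbf M_h=[d(h_i,h_j)]$ belongs to $\mathcal M_N\subseteq K$. Up to the factor $2t$, the number $f(h_\tau)$ is the slack of an inequality (2.1) at $\mathbf M_h$. So Lemma 2.4 supplies the factorization required in Proposition 4.2.

Put $\theta(a,b,c)=\nu(\{(a,b,c)\})/|\Omega|$. Then $|\theta|\le1$, and case 1 applies with
$$\gamma=\frac1{4t|\Omega|^4}\ge\exp(-Ct\log^92t).\qquad∎$$

*Proof of Theorem 2.3.* Let $s=\lceil5t\rceil+1$. If $s>n$, the bound is trivial for suitable constants. Otherwise take $\Omega=\{\pm1\}$ with $d(a,b)=(1-ab)/2$, and define
$$f(a)=\frac1{ts}\Big(t\sum_{i<s}d(a_i,a_{i+1})-d(a_1,a_s)\Big),$$
$$\theta(a)=\frac1{s^2}\Big(1+\sum_{i<j}a_ia_j\cos\frac{\pi(i-j)}{s-1}\Big).$$
As before, (2.1) and Lemma 2.4 factor $f(h_\tau)$.

The cosines form the Gram matrix of unit vectors in the plane, so $\mathbb E\,\theta g^2\ge0$ for affine $g$. Every two-coordinate marginal of $\theta$ is nonnegative. Finally,
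$$ts^3\,\mathbb E\,\theta f=t(s-1)\sin^2\frac{\pi}{2(s-1)}-1\le\frac{\pi^2}{20}-1<-\frac12 .$$
Case 2 of Proposition 4.2 applies with $\gamma=1/(2ts^3)$. The dimension is at least $\frac12\sum r_\beta^2$, which gives the theorem. ∎

## 5. Two applications

### 5.1. Metric nearness for the $\ell_\infty$ norm

Every $\mathbf D\in[0,1]^N$ is within $\ell_\infty$ distance $1/3$ of a metric: clip its entries to $[1/3,2/3]$. A formulation of truly subcubic order cannot separate metrics from inputs that are nearly this far away.

**Corollary 5.1.** *Let $0<\alpha\le1/3$. Suppose that $K$ contains $\mathcal M_N\cap[0,1]^N$, and that every member of $K\cap[0,1]^N$ is within $\ell_\infty$ distance $1/3-\alpha$ of $\mathcal M_N$. Then the order $r$ of any formulation of $K$ satisfies*
$$r+2N\ge\frac{n^3}{\log^3n}\exp\big(-C\alpha^{-1}\log^9(1/\alpha)\big).$$

*Proof.* The set $K\cap[0,1]^N$ has a formulation of order $r+2N$, and its members satisfy $x_{ij}-x_{ik}-x_{kj}\le1-3\alpha$. Apply Theorem 3.1 with $\eta=\alpha/2$. The function
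$$f=\tfrac13\big(1-3\alpha+d(a,b)+d(b,c)-d(a,c)\big)$$
takes values in $[0,1]$ and has $\nu(f)\le-\alpha/2$. Conclude as in the proof of Theorem 2.1. ∎

### 5.2. Multicommodity flow

Let $\mathcal F$ be the cone of pairs $(\mathbf u,\mathbf v)\in\mathbb R_+^N\times\mathbb R_+^N$ such that the demands $\mathbf v$ can be routed fractionally in the complete undirected graph with capacities $\mathbf u$. By the theorem of Iri [10] and Onaga and Kakusho [17], this holds exactly when $\langle\mathbf v,\mathbf M\rangle\le\langle\mathbf u,\mathbf M\rangle$ for all $\mathbf M\in\mathcal M_N$.

Say that a convex set $K\supseteq\mathcal F$ *approximates $\mathcal F$ within $t$* if $(t\mathbf u,\mathbf v)\in\mathcal F$ for all $(\mathbf u,\mathbf v)\in K$. The cut condition does so with $t=O(\log n)$ [14, 2].

**Corollary 5.2.** *The order bound of Theorem 2.1 holds for every formulation of a set that approximates $\mathcal F$ within $t$. For some $t=O(\log n)$, order $3N+1$ suffices.*

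*Proof.* For distinct $i,k,j$, the set $K$ contains the instance with unit capacities on $ik$ and $kj$ and unit demand on $ij$. For each labeling $h$, the function $t\langle\mathbf u,\mathbf M_h\rangle-\langle\mathbf v,\mathbf M_h\rangle$ is nonnegative on $K$. Lemma 2.4 therefore factors the transpose of the matrix used for Theorem 2.1, and the same bound follows.

For the upper bound, take $K_0$ from section 2.1, and let $K$ consist of the nonnegative pairs for which $\mathbf u-\mathbf v$ lies in the dual cone of $K_0$. The system $G(y)\succeq0$ is strictly feasible, so this dual cone has a formulation of order $N+1$. We have $K\supseteq\mathcal F$ because $K_0\subseteq\mathcal M_N$.

Given $\mathbf M\in\mathcal M_N$, choose $\mathbf X'\in K_0$ with $\mathbf X'\le\mathbf M\le t\mathbf X'$. Every $(\mathbf u,\mathbf v)\in K$ then satisfies
$$\langle\mathbf v,\mathbf M\rangle\le t\langle\mathbf v,\mathbf X'\rangle\le t\langle\mathbf u,\mathbf X'\rangle\le t\langle\mathbf u,\mathbf M\rangle.\qquad∎$$

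## 6. Discussion

The cubic size of the programs in [5] does not come from the way the constraints were written. For fixed semidefinite formulations it persists, up to a factor $n^{o(1)}$, until the permitted distortion is nearly logarithmic. At logarithmic distortion, semidefinite programs reach order $O(n^2)$, while linear programs still need $n^{3-o(1)}$ inequalities.

### 6.1. Open problems

A factor $(\log\log n)^9$ separates the two sides of our threshold. We have not optimized the exponent $9$, and we do not know whether order $n^{3-o(1)}$ is necessary for every $t=o(\log n)$. The best dimension for polynomial distortion is also undetermined.

Brickell et al. asked whether metric nearness has the same complexity as verifying that a matrix is a metric. Verification is now possible in truly subcubic time for polynomially bounded integers [1]. Our theorems show that fixed semidefinite formulations admit no corresponding saving. They do not settle the question for general algorithms.

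### 6.2. Related work

Nguyen, Minoux, and Nguyen [15] reduce the number of triangle inequalities when only the distances on the edges of a sparse graph are wanted. Projection and constraint generation methods [5, 19, 18] process the inequalities without passing the whole system to a solver. Our bounds do not apply to constraints chosen after the input is seen. We know of no earlier lower bound for semidefinite formulations that approximate the metric cone within a growing factor.

The factorization approach is due to Yannakakis [20], with semidefinite versions in [7, 9]. Planting a small hard function on random coordinates was used for linear programs by Chan, Lee, Raghavendra, and Steurer [6] and for semidefinite programs in [13]. Section 4 takes from [13] the normalization of the factors, the use of a low-degree matrix polynomial, and the splitting into low and high parts. For a Boolean function whose certificate needs squares of cubic polynomials, [13, Theorem 1.8] gives order $\Omega(n/\log n)$, which is too small for our purpose. Recent papers obtain exponential semidefinite bounds for constraint satisfaction and other hard problems [12, 21], and a nearly cubic linear programming bound for the spanning tree polytope [22].

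Several familiar ideas enter section 3. Hiding an evaluation point inside a random flat is the device behind the random self-reduction of polynomials [3] and the local correction of Reed–Muller codes. Controlling a quadratic form on triangles by correlations at each vertex is in the spirit of Garland's method [8]. Khot and Naor [11] used codes to build metrics that are far from $\ell_1$. Theorem 3.1 requires more than such nonembeddability, since it must defeat every certificate built from pairwise functions, including those that come from no embedding.
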